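# TRANSFER ONLY THE SIGN: A SHORT PROOF OF THE THREE-WAY CONVERGENCE COMPARISON FOR ROUTED DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distillation from several teachers can improve a molecular predictor, but teacher gradients may overwhelm or oppose the task gradient. First-Order Routing of Teacher Expertise (FORTE) controls both effects, and its main theorem compares its convergence bound with those of raw and normalized uniform weighting. The existing proof carries an alignment estimate from embeddings to parameters through an operator perturbation and a case analysis, and then runs three descent arguments. We show that only a sign needs to be carried. Once the claimed gain is subtracted from the routed gradient, the triangle inequality makes the remainder's angle with the task gradient too small for the encoder to turn obtuse. One standard descent inequality then gives all three bounds. The proof takes about a page and invokes no external convergence or matrix theorem. It recovers the FORTE and normalized constants exactly and improves both raw constants. The same subtraction also yields the optimal alignment coefficient.

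## 1 INTRODUCTION

A molecular predictor that reads only 2D graphs is cheap to deploy, and during training it can learn from teachers that see richer views of each molecule. Because all teachers update the same encoder, their usefulness depends on how their gradients interact with the gradient of the supervised task.

FORTE (Anonymous, 2027; hereafter *the source*) rescales the teacher gradients, discards the conflicting ones, and weights the rest by their agreement with the task. Its main result, Theorem 2.1, is a three-way comparison. Raw uniform weighting has an $O(1/T)$ stationarity bound with a residual term. Normalized uniform weighting and FORTE have $O(1/T)$ bounds without that term, and the ratio of their constants is explicit.

The difficulty is that routing takes place among embeddings, while descent takes place among parameters. The encoder Jacobian distorts lengths and angles on the way. The source estimates how much alignment survives, and obtains a coefficient with two branches that it proves separately.

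We proceed in the opposite order. We subtract the claimed alignment before applying the Jacobian, so that it remains only to show that an inner product is nonnegative. The two branches solve a single equation, and this equation is exactly what the triangle inequality requires.

Appendix A discusses earlier work and credits the classical ingredients. This paper contributes the following:

- A **sign-only transfer argument**, which replaces the operator perturbation and the case analysis by one line of inequalities and a comparison of two lengths.
- A **complete short proof** of the three-way comparison under the original hypotheses (Appendices B.1–B.3).
- The source's **linear task-loss rates** and the **optimal alignment coefficient**, both derived from the same lemma (Appendices B.4 and C).

## 2 SIGN TRANSFER FOR ROUTED DISTILLATION

### 2.1 Three Rules for Combining Teachers

**The student.** The parameters $w=(\theta,\phi)$ belong to an encoder and a task head. The objective is $F=\frac1N\sum_i f_i$, where $f_i$ depends on $\theta$ only through the embedding $h_i(\theta)$. Let $g_i=\nabla_{h_i}f_i$, and let $u_{k,i}$ be the embedding gradient of the loss of teacher $k$ on molecule $i$.

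For lists $v=(v_1,\dots,v_N)$ we use the inner product $\langle v,v'\rangle=\frac1N\sum_i\langle v_i,v_i'\rangle$, which matches the source's scaled stacking. Backpropagation is the linear map
$$Lv=\Big(\frac1N\sum_i(D_\theta h_i)^\top v_i,\ 0\Big).$$
The task gradient is $G=\nabla F=Lg+(0,\nabla_\phi F)$. Hence
$$\langle G,Lv\rangle=\langle Lg,Lv\rangle,\qquad \|Lg\|^2=\xi\|G\|^2,\qquad 0\le\xi\le1, \tag{1}$$
where $\xi$ is the encoder's share of the squared gradient norm, with $\xi=0$ if $G=0$.

Each rule chooses an auxiliary list $v$ and, for a fixed $\lambda\ge0$, takes the full-data step
$$w_{t+1}=w_t-\eta d_t,\qquad d=G+\lambda V,\qquad V=Lv. \tag{2}$$
We omit the index $t$ when discussing a single iterate.

**Uniform weighting.** The *raw* rule takes $v_i$ to be the mean of the available $u_{k,i}$. The *normalized* rule takes the mean of the calibrated gradients
$$\bar u_{k,i}=\min\Big\{c_{\max},\frac{\|g_i\|}{\max\{\|u_{k,i}\|,\hat\nu_k,\varepsilon_c\}}\Big\}\,u_{k,i},\qquad\text{so that}\quad\|\bar u_{k,i}\|\le\|g_i\|. \tag{3}$$
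Here $\hat\nu_k$ is a running scale estimate, $c_{\max},\varepsilon_c>0$, and an empty mean is zero.

**FORTE.** Let $E_i$ be the set of available teachers whose gradient has cosine with $g_i$ strictly above a fixed nonnegative threshold. The cosine counts as zero if either vector vanishes. With $\tau,\varepsilon_\omega>0$, define for $k\in E_i$
$$e_{k,i}=\frac{\langle g_i,\bar u_{k,i}\rangle}{\|g_i\|^2},\qquad \omega_{k,i}=\frac{\exp(e_{k,i}/\tau)}{\varepsilon_\omega+\sum_{j\in E_i}\exp(e_{j,i}/\tau)}.$$
The score $e_{k,i}$ equals the source's product of relative magnitude and cosine. FORTE uses $v=a$, where
$$r_i=\sum_{k\in E_i}\omega_{k,i}e_{k,i},\qquad a_i=r_i\sum_{k\in E_i}\omega_{k,i}\bar u_{k,i}. \tag{4}$$
Its overall evidence $R\ge0$ is given by $R^2=\sum_i r_i^2\|g_i\|^2/\sum_i\|g_i\|^2$, with $R=0$ if $g=0$.

### 2.2 The Source of Distortion

**Restricted isometry.** For $0\le\delta<1$, call $L$ a *$\delta$-isometry* on a subspace $S$ if some $\alpha>0$ satisfies
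$$\alpha(1-\delta)\|x\|^2\le\|Lx\|^2\le\alpha(1+\delta)\|x\|^2\qquad(x\in S). \tag{5}$$
This is the source's Definition B.2. Its bounds involve the two coefficients
$$\kappa(\delta)=\sqrt{\frac{1+\delta}{1-\delta}},\qquad \chi(R,\delta)=\begin{cases}R(R-\delta)/(1+\delta),&R\ge\delta,\\ R(R-\delta)/(1-\delta),&R<\delta.\end{cases}$$
The first controls lengths. The second appears in the central estimate $\langle Lg,La\rangle\ge\chi\|Lg\|^2$.

### 2.3 The Proposed Argument

**Subtract the claimed gain.** The central estimate says that $\langle Lg,L(a-\chi g)\rangle\ge0$. This asserts only a sign, so no conversion between embedding lengths and parameter lengths is needed.

**Check one angle.** A $\delta$-isometry cannot make an angle obtuse if its cosine is at least $\delta$. The definition of $\chi$ says that $\chi+\delta|\chi|=R(R-\delta)$, or equivalently
$$R^2-\chi=\delta\,(R+|\chi|). \tag{6}$$
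When $\|g\|=1$, the left side turns out to be $\langle g,a-\chi g\rangle$, and the bracket is the triangle-inequality bound on $\|a-\chi g\|$. Thus (6) supplies the required cosine bound, whatever the sign of $\chi$.

### 2.4 Theoretical Guarantees

**Theorem 2.1** (Three-way comparison, informal)**.** *Assume smoothness, restricted isometry and positive descent factors. With suitable step sizes, $\min_{t<T}\|G_t\|^2$ is at most*
$$\text{raw: }\ O(1/T)+\lambda^2B^2,\qquad\text{normalized: }\ C_{\rm n}/T,\qquad\text{FORTE: }\ C_{\rm f}/T,$$
*where*
$$\frac{C_{\rm n}}{C_{\rm f}}=\Big(\frac{c_{\rm f}}{1-\lambda\gamma_{\rm n}}\Big)^2\Big(\frac{1+\lambda\kappa_{\rm n}}{D_{\rm f}}\Big)^2. \tag{7}$$

Here $B$ bounds the raw auxiliary gradient, and $(\gamma_{\rm n},\kappa_{\rm n})$ bound the conflict and relative size of the normalized one. The pair $(c_{\rm f},D_{\rm f})$ consists of FORTE's descent and update-norm factors, written $(\mu_{\rm f},\rho_{\rm f})$ in the source's Eq. (14). Theorem B.3 gives the formal statement.

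## 3 COMPARISON WITH THE EXISTING PROOF

In this section, statement and equation numbers refer to the source unless marked as ours.

### 3.1 RQ1: Is the Full Theorem Recovered?

The source formalizes Theorem 2.1 in Theorems B.7, B.9 and B.10 and Corollary B.12. For FORTE and normalized weighting we use the same hypotheses and step sizes and obtain the same constants. This includes the task head, missing teachers and iterates with $R<\delta$.

For raw weighting we allow every $0<\eta\le1/\beta$, where $\beta$ is the smoothness constant. At the source's step $\eta=1/(2\beta)$, with initial gap $\Delta_0$, we obtain
$$\frac{4\beta\Delta_0}{T}+\lambda^2B^2\qquad\text{in place of}\qquad\frac{16\beta\Delta_0}{3T}+\frac{10}{9}\lambda^2B^2.$$

One statement needs care. The source displays its rates (64) and (76) for every admissible step, but derives them at the largest one. They can fail for smaller steps. For example, with $F(w)=w^2/2$, no teachers, $w_0=1$, $T=2$ and $\eta=0.1$, they would give $0.81\le0.5$. We prove the bound with its dependence on $\eta$, which gives the displayed rates at the largest step.

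**Findings.** All three bounds and the speedup ratio are recovered with no additional assumption.

### 3.2 RQ2: Which Steps Are Removed?

| Step | Source | This paper |
|---|---|---|
| Alignment transfer | Rewrite the isometry as an operator perturbation, bound the cross term, and convert lengths separately for $R\ge\delta$ and $R<\delta$ (Lemma B.3) | Apply the triangle inequality to $a-\chi g$, then compare two lengths |
| Length transfer | Two calculations (Lemma B.3, Corollary B.12) | One inequality |
| Raw weighting | Cauchy–Schwarz and a tuned Young inequality (Theorem B.10) | One completed square |
| Summation | Three arguments (Theorems B.7, B.9, B.10) | One sum |

Known results on biased gradient descent already provide the savings in the last two rows. They assume control of the update in parameter space, however, so they leave the first row untouched.

**Findings.** The new simplification lies in the alignment transfer, which now needs no Gram matrix, operator norm or case distinction.

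## 4 CONCLUSION

The three-way comparison follows from one property of the router, one fact about angles and one descent inequality. Subtracting the claimed gain before backpropagation connects the first two. As in the source, the result compares upper bounds for full-data updates and takes restricted isometry as a hypothesis. We do not revisit the source's separate results on mini-batch noise or on networks that satisfy this hypothesis.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## REFERENCES

Ahmad Ajalloeian and Sebastian U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

Anonymous. Learn only what helps: Task-prioritized distillation from heterogeneous teachers for 2D molecular property prediction. arXiv:2612.41916, 2027.

Léon Bottou, Frank E. Curtis, and Jorge Nocedal. Optimization methods for large-scale machine learning. *SIAM Review*, 60(2):223–311, 2018.

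Emmanuel J. Candès. The restricted isometry property and its implications for compressed sensing. *Comptes Rendus Mathématique*, 346:589–592, 2008.

Ling-Hua Chang and Jwo-Yuh Wu. Achievable angles between two compressed sparse vectors under norm/distance constraints imposed by the restricted isometry property: A plane geometry approach. arXiv:1202.1144, 2012.

Yury Demidovich, Grigory Malinovsky, Igor Sokolov, and Peter Richtárik. A guide through the zoo of biased SGD. arXiv:2305.16296, 2023.

Yunshu Du, Wojciech M. Czarnecki, Siddhant M. Jayakumar, Mehrdad Farajtabar, Razvan Pascanu, and Balaji Lakshminarayanan. Adapting auxiliary losses using gradient similarity. arXiv:1812.02224, 2018.

Ivan Karpukhin and Andrey Savchenko. When losses align: Gradient-based composite loss weighting for efficient pretraining. arXiv:2605.07756, 2026.

Minghua Lin and Gord Sinnamon. The generalized Wielandt inequality in inner product spaces. arXiv:1201.6294, 2012.

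Ozan Sener and Vladlen Koltun. Multi-task learning as multi-objective optimization. In *Advances in Neural Information Processing Systems*, 2018.

Helmut Wielandt. Inclusion theorems for eigenvalues. *National Bureau of Standards Applied Mathematics Series*, 29:75–78, 1953.

# APPENDIX

## A RELATED WORK

### A.1 Auxiliary Learning through Gradient Alignment

Du et al. (2018) gate an auxiliary gradient by its cosine with the task gradient. They work in parameter space, where no transfer is needed. Sener & Koltun (2018) and Karpukhin & Savchenko (2026) compare gradients at a shared representation to save backward passes. FORTE also works there. The router, its certificate, the coefficient $\chi$ and the comparison theorem are all due to Anonymous (2027). We know of no other proof of that theorem.

### A.2 Descent with Biased Gradients

Convergence under an alignment bound and a norm bound is standard (Bottou et al., 2018), and Demidovich et al. (2023) survey such conditions. Our raw bound, including its constants, is the noiseless, purely additive case of the bound of Ajalloeian & Stich (2020). We prove these steps in full and claim no novelty for them.

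### A.3 Angles under Linear Maps

The distortion of angles by a well-conditioned map goes back to Wielandt (1953). Our Lemma B.2(b) is a special case of the generalized Wielandt inequality (Lin & Sinnamon, 2012, Eq. (2.10)); see also Chang & Wu (2012). Its proof, which compares $x+y$ with $x-y$, is the polarization argument familiar from compressed sensing (Candès, 2008, Lemma 2.1).

### A.4 Positioning This Proof

Our contribution is to observe that this easiest case of the angle inequality, applied to $g$ and $a-\chi g$, already gives the entire quantitative transfer.

## B FULL-DATA PARAMETER-SPACE ANALYSIS

### B.1 The routing certificate

**Lemma B.1.** *The routed list satisfies $\|a\|^2\le R^2\|g\|^2=\langle g,a\rangle$.*

*Proof.* Put $p_i=\sum_{k\in E_i}\omega_{k,i}\bar u_{k,i}$. The weights are nonnegative with sum below one, so (3) gives $\|p_i\|\le\|g_i\|$. By (4), $a_i=r_ip_i$ and $\langle g_i,p_i\rangle=r_i\|g_i\|^2$. Hence $\|a_i\|^2\le r_i^2\|g_i\|^2=\langle g_i,a_i\rangle$. Average over $i$. □

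### B.2 Lengths and signs under restricted isometry

**Lemma B.2.** *Let $L$ be a $\delta$-isometry on a subspace containing $x$ and $y$, and let $\rho\ge0$.*

*(a) If $\|y\|\le\rho\|x\|$, then $\|Ly\|\le\rho\,\kappa(\delta)\|Lx\|$.*

*(b) If $\langle x,y\rangle\ge\delta\|x\|\|y\|$, then $\langle Lx,Ly\rangle\ge0$.*

*Proof.* (a) By (5), $\|Ly\|^2\le\alpha(1+\delta)\rho^2\|x\|^2\le\rho^2\kappa(\delta)^2\|Lx\|^2$.

(b) The claim is trivial if either vector vanishes, so scale both to unit length. Then $\|x+y\|^2\ge2(1+\delta)$ and $\|x-y\|^2\le2(1-\delta)$. By (5),
$$\|L(x+y)\|^2\ \ge\ 2\alpha(1-\delta^2)\ \ge\ \|L(x-y)\|^2.$$
The first term minus the last is $4\langle Lx,Ly\rangle$. □

### B.3 The three-way comparison

**Theorem B.3.** *Let $F$ be $\beta$-smooth and bounded below by $F_\star$, and put $\Delta_t=F(w_t)-F_\star$. Run (2) for $T\ge1$ steps in one of the following settings, whose hypotheses are to hold for all $t<T$.*

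*(i) **Raw.** Assume $\|V_t\|\le B$. Set $c=D=1$ and $b=\lambda B$.*

*(ii) **Normalized.** Assume that $L_t$ is a $\delta_{\rm n}$-isometry on $\operatorname{span}\{g_t,v_t\}$ and that $\langle G_t,V_t\rangle\ge-\gamma_{\rm n}\|G_t\|^2$, with $\gamma_{\rm n}\ge0$. Set $b=0$, $\kappa_{\rm n}=\kappa(\delta_{\rm n})$ and*
$$c=1-\lambda\gamma_{\rm n},\qquad D=1+\lambda\kappa_{\rm n}.$$

*(iii) **FORTE.** Assume that $L_t$ is a $\delta_t$-isometry on $\operatorname{span}\{g_t,a_t\}$. Set $b=0$ and*
$$c=c_{\rm f}=\min_{t<T}\big[1+\lambda\xi_t\chi(R_t,\delta_t)\big],\qquad D=D_{\rm f}=\max_{t<T}\big[1+\lambda R_t\kappa(\delta_t)\big].$$

*If $c>0$ and $0<\eta\le c/(\beta D^2)$, then*
$$\Delta_t-\Delta_{t+1}\ge\frac\eta2\big(c\|G_t\|^2-b^2\big)\qquad(t<T), \tag{8}$$
$$\min_{t<T}\|G_t\|^2\le\frac1T\sum_{t<T}\|G_t\|^2\le\frac{2\Delta_0}{\eta cT}+\frac{b^2}{c}. \tag{9}$$
*At the largest step, the bound in (ii) and (iii) is $C/T$ with $C=2\beta D^2\Delta_0/c^2$. For a common $\Delta_0>0$, the two constants have ratio (7).*

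*Proof.* Smoothness gives, at each iterate,
$$\Delta_t-\Delta_{t+1}\ge\frac\eta2\,\Gamma,\qquad\Gamma=2\langle G,d\rangle-\beta\eta\|d\|^2. \tag{10}$$
We show that $\Gamma\ge c\|G\|^2-b^2$.

In (i), $\beta\eta\le1$, so
$$\Gamma\ge2\langle G,d\rangle-\|d\|^2=\|G\|^2-\|d-G\|^2\ge\|G\|^2-\lambda^2B^2.$$

In (ii), $\|v\|\le\|g\|$ by (3), so Lemma B.2(a) and (1) give $\|V\|\le\kappa_{\rm n}\|G\|$.

In (iii), $\|a\|\le R\|g\|$ by Lemma B.1, so likewise $\|V\|\le R\kappa(\delta)\|G\|$. Lemma B.1, Eq. (6) and the triangle inequality give
$$\langle g,a-\chi g\rangle=(R^2-\chi)\|g\|^2=\delta(R+|\chi|)\|g\|^2\ge\delta\|g\|\,\|a-\chi g\|. \tag{11}$$
By Lemma B.2(b), $\langle Lg,L(a-\chi g)\rangle\ge0$. By (1), this reads
$$\langle G,V\rangle\ge\xi\chi\|G\|^2. \tag{12}$$

In both (ii) and (iii), the direction $d=G+\lambda V$ therefore satisfies $\langle G,d\rangle\ge c\|G\|^2$ and $\|d\|\le D\|G\|$. Hence $\Gamma\ge(2c-\beta\eta D^2)\|G\|^2\ge c\|G\|^2$.

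This proves (8). Summing over $t<T$ and using $\Delta_T\ge0$ gives (9). Substituting $\eta=c/(\beta D^2)$ gives $C$, and dividing the two values of $C$ gives (7). □

This completes the proof of the main theorem. Nothing below is needed for it.

**Scope.** The argument is deterministic, so its conclusions hold on any event on which its hypotheses hold. This gives the high-probability form of the source's Theorem B.7. In (ii) and (iii), any smaller positive $c$ and any larger $D$ also work, so the step can be chosen from bounds known in advance.

The proof also covers the learned gates in the source's Corollary B.12. Case (i) applies to any bounded field $V$. Case (ii) applies to any convex weights on the calibrated gradients. It also applies, with no isometry hypothesis, to any field for which $\langle G,V\rangle\ge-\gamma_{\rm n}\|G\|^2$ and $\|V\|\le\kappa_{\rm n}\|G\|$ are given.

### B.4 Linear convergence of the task loss

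Assume in this subsection the Polyak–Łojasiewicz (PL) inequality $\|\nabla F\|^2\ge2\mu(F-F_\star)$, with $\mu>0$, at the iterates considered. The next two results recover the source's Corollary B.14, Lemma B.15 and Theorem B.16.

**Corollary B.4** (PL comparison)**.** *If (8) holds with $0<\mu\eta c\le1$, then*
$$\Delta_T\le(1-\mu\eta c)^T\Delta_0+\frac{b^2}{2\mu c}.$$

*Proof.* By (8) and PL, $\Delta_{t+1}\le(1-\mu\eta c)\Delta_t+\eta b^2/2$. Iterate and sum the geometric series. □

In Theorem B.3, the condition $\mu\eta c\le1$ is automatic if PL holds globally and $F$ is nonconstant. Lemma B.1 and Cauchy–Schwarz give $R\le1$, so (6) gives $\chi\le R^2\le R$. Thus $c\le D$ in all three cases, and $\beta\eta c\le1$. Moreover, a gradient step with step size $1/\beta$ shows that $\|\nabla F\|^2\le2\beta(F-F_\star)$, so $\mu\le\beta$.

**Corollary B.5** (Comparison with supervised descent)**.** *At a FORTE iterate satisfying (iii) with $R>\delta$,*
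$$\langle G,V\rangle\ge m\|G\|^2,\qquad\|V\|^2\le\Lambda\langle G,V\rangle \tag{13}$$
*hold with $m=\xi\chi$ and $\Lambda=R^2/\chi=(1+\delta)R/(R-\delta)$.*

*Suppose that (13) holds at every iterate with common constants $m,\Lambda>0$. Let $\lambda>0$ and $0<\beta\eta<1/(1+\lambda\Lambda)$, and put*
$$h=1-\beta\eta/2,\qquad\vartheta=1-\beta\eta(1+\lambda\Lambda/2)>0,\qquad H=h+\lambda\vartheta m>h.$$
*If $2\mu\eta H<1$, then $\Delta_T\le(1-2\mu\eta H)^T\Delta_0$. Supervised descent at the same step satisfies this bound with $h$ in place of $H$.*

*Proof.* The first inequality in (13) is (12). For the second, repeat (11) with the roles of $g$ and $a$ exchanged. Since $\|a\|^2/\Lambda\le\chi\|g\|^2$,
$$\langle a,g-a/\Lambda\rangle\ge(R^2-\chi)\|g\|^2=\delta(R+\chi)\|g\|^2\ge\delta\|a\|\,\|g-a/\Lambda\|.$$
Lemma B.2(b) and (1) give $\langle G,V\rangle\ge\|V\|^2/\Lambda$.

For the rate, expand $\Gamma$ in (10), as the source does, and apply (13):
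$$\Gamma=2h\|G\|^2+2\lambda(1-\beta\eta)\langle G,V\rangle-\beta\eta\lambda^2\|V\|^2\ge2h\|G\|^2+2\lambda\vartheta\langle G,V\rangle\ge2H\|G\|^2.$$
Thus (8) holds with $c=2H$ and $b=0$, and Corollary B.4 applies. For supervised descent, $V=0$ and $\Gamma=2h\|G\|^2$. □

## C THE OPTIMAL ALIGNMENT COEFFICIENT

Expanding the square in (11), instead of using the triangle inequality, gives the best coefficient that the certificate and the isometry allow.

**Proposition C.1.** *For $0\le R\le1$ and $0\le\delta<1$, put*
$$\chi^\star=R^2-\delta R\sqrt{\frac{1-R^2}{1-\delta^2}}.$$
*If $\|a\|^2\le R^2\|g\|^2=\langle g,a\rangle$ and $L$ is a $\delta$-isometry on $\operatorname{span}\{g,a\}$, then $\langle Lg,La\rangle\ge\chi^\star\|Lg\|^2$. These hypotheses imply no larger coefficient. In particular $\chi^\star\ge\chi$, and Theorem B.3 holds with $\chi^\star$ in place of $\chi$.*

*Proof.* Let $s=R^2-\chi^\star\ge0$ and $y=a-\chi^\star g$. Then
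$$\langle g,y\rangle=s\|g\|^2,\qquad\delta^2\|y\|^2\le\delta^2\big(s^2+R^2(1-R^2)\big)\|g\|^2=s^2\|g\|^2.$$
Lemma B.2(b) gives the inequality.

For equality, work in $\mathbb R^2$ with $g=(1,0)$, $a=(R^2,R\sqrt{1-R^2})$ and $L=K^{1/2}$, where
$$K=\begin{pmatrix}1-\delta^2&-\delta\sqrt{1-\delta^2}\\-\delta\sqrt{1-\delta^2}&1+\delta^2\end{pmatrix}.$$
This matrix has trace $2$ and determinant $1-\delta^2$. Its eigenvalues are therefore $1\pm\delta$, and (5) holds with $\alpha=1$. Finally, $\|a\|^2=R^2=\langle g,a\rangle$ and $\langle g,Ka\rangle/\langle g,Kg\rangle=\chi^\star$. □
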